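# A short proof for the Vapnik-Chervonenkis dimension of convex n-gon classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex n-gon classifier gives one label to an intersection of $n$ half-planes and the other label to the rest of the plane, and either label may be the inner one. Takács showed that these classifiers have Vapnik-Chervonenkis dimension $3$ for $n=1$ and $2n+2$ for $n\ge 2$. His upper bound rests on a case analysis over the shape of the convex hull and over many regions inside it. This paper gives a short, self-contained proof of the same theorem. The case analysis is replaced by one separating line and the fact that pairwise meeting edges of a graph form a star or a triangle.

## 1 Introduction

Let $f_1,\dots,f_n$ be affine functions on $\mathbb{R}^2$, and put $\operatorname{sgn}(0)=1$. The mappings

$$g(\mathbf{x})=\operatorname{sgn}\Big(\min_{1\le i\le n} f_i(\mathbf{x})\Big)\qquad\text{and}\qquad g(\mathbf{x})=\operatorname{sgn}\Big(\max_{1\le i\le n} f_i(\mathbf{x})\Big)$$

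are called *convex n-gon classifiers*. As in [1], we write MIN(2, n) for those of the first kind, MAX(2, n) for those of the second, and MINMAX(2, n) for all of them.

A family $\mathcal{G}$ of classifiers *shatters* a finite point set if each labeling of the set by $+1$ and $-1$ is produced by some member of $\mathcal{G}$. The largest size of a shattered set is the *Vapnik-Chervonenkis (VC) dimension* $h(\mathcal{G})$. In learning theory it controls how far the error probability of a classifier can exceed its training error [2].

With the inner label fixed, the VC dimension is $2n+1$ [3], and only sets in convex position can be shattered. With the inner label free, other sets can be shattered as well. Takács [1] determined the dimension in this case.

**Theorem 1** (Takács).

$$h(\mathrm{MINMAX}(2,n))=\begin{cases}3 & \text{if } n=1,\\ 2n+2 & \text{if } n\ge 2.\end{cases}$$

The only earlier proof of the upper bound known to us is the one in [1]. Gunn and Kuncheva [4], who apply the theorem to nearest-neighbour classifiers, sketch the lower bound and quote the upper bound. The difficulty lies in a statement about point sets, Theorem 2 below. In [1] it is proved separately for convex hulls with 3, 4, 5 and more vertices, using five lemmas and subdivisions into as many as 14 regions.

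We keep from [1] the shattered configuration, the notion of tangled position and the reduction to Theorem 2. We also use its observation that, in a tangle-free set, the line through two inside points meets adjacent edges of the hull. The new part is the proof of Theorem 2 by means of *anchors* (Definition 3), which treats all hulls at once and needs no subdivision. Everything taken from [1] is proved again here.

## 2 Concepts for the proof

Throughout this section $\mathcal{P}$ is a finite planar set in *general position*, meaning that no three of its points are collinear. The vertices of its convex hull $\operatorname{conv}(\mathcal{P})$ are its *outside* points, and the other elements are its *inside* points.

The *inner region* of a classifier is $\bigcap_i\{f_i\ge 0\}$ for the first kind and $\bigcap_i\{f_i<0\}$ for the second. It is exactly the set on which the classifier takes one of its two values. Each of the $n$ sets being intersected is convex and has a convex complement. We call these sets half-planes even if $f_i$ is constant.

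**Definition 1.** $\mathcal{P}$ is in *convex position* if it has no inside point.

No $2n+2$ points in convex position are shattered by MINMAX(2, n). The standard argument is to label them alternately around the hull. A classifier producing this labeling would exclude $n+1$ of the points from its inner region, so one of its half-planes would exclude two of them. The segment joining these two crosses a segment joining two points of the other label. The crossing point would then lie both in the half-plane and in its complement.

**Definition 2.** $\mathcal{P}$ is in *tangled position* if it has two disjoint subsets, each of which has a point in the convex hull of the other. Otherwise it is *tangle-free*.

No set in tangled position is shattered. Indeed, a convex region containing one of the two subsets meets the other, so the two cannot receive opposite labels.

From now on, a *triangle* has its vertices in $\mathcal{P}$, and it *surrounds* the points of its interior. We need two elementary facts.

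- **(a)** If $D$ is an inside point and $X\in\mathcal{P}\setminus\{D\}$, then $\operatorname{conv}(\mathcal{P})$ has an edge $AB$ such that $ABX$ is a triangle surrounding $D$.
- **(b)** If the triangle $ABX$ surrounds $D$, then $D$ and $X$ lie strictly on the same side of the line $AB$, and $D$ is strictly closer to this line than $X$.

Fact (b) is clear. Fact (a) is the well-known form of Carathéodory's theorem with one prescribed vertex. To prove it, follow the ray from $X$ through $D$ until it leaves the hull, and let $AB$ be an edge containing the exit point. Then $D\in\operatorname{conv}\{A,B,X\}$, and by general position $D$ lies on no segment joining two of these points.

**Definition 3.** An *anchor* of an inside point $D$ is an outside point that is a vertex of every triangle surrounding $D$.

## 3 The proof

It is enough to consider sets in general position. Given a shattered set, fix one classifier for each labeling. Adding a small positive constant to all the $f_i$ keeps the labels and makes each minimum or maximum nonzero at every point of the set. By continuity, these finitely many classifiers also shatter every sufficiently small perturbation of the set.

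Let $n=1$. Every subset of three non-collinear points can be cut off by a line, so three points are shattered. Four points in convex position were excluded in Section 2. If one of four points is surrounded by the other three, it cannot be labeled differently from all of them, since for $n=1$ both label regions are convex. Hence the dimension is 3.

Now let $n\ge2$. For the lower bound, take the vertices and the center of a regular $(2n+1)$-gon. Given a labeling, call a point red if it has the label of the center, and blue otherwise. We find affine functions $f_1,\dots,f_n$ such that all are positive at the red points and at least one is negative at each blue point.

- If some vertex is red, split the other $2n$ vertices into $n$ pairs of neighbors. For each pair, a line strictly separates its blue members from all the other points, because it only has to cut off an edge, a vertex or nothing. These $n$ lines give the $f_i$.
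- If all vertices are blue, take an affine function $f$ that vanishes at the center but at no vertex. For small $\varepsilon>0$, use $f_1=\varepsilon+f$ and $f_2=\dots=f_n=\varepsilon-f$.

The labeling is then produced by $\operatorname{sgn}(\min_i f_i)$ or by $\operatorname{sgn}(\max_i(-f_i))$. Thus $h(\mathrm{MINMAX}(2,n))\ge 2n+2$.

For the upper bound, suppose that $2n+3$ points in general position are shattered. By Section 2 they form a tangle-free set, and no $2n+2$ of them are in convex position. As $2n+3\ge7$, this contradicts the following theorem, whose proof therefore completes that of Theorem 1.

**Theorem 2** (Takács). *Every nonempty, finite, tangle-free planar set $\mathcal{P}$ in general position with $|\mathcal{P}|\ne6$ can be brought into convex position by deleting one point.*

*Proof.* The claim is clear if there is at most one inside point, so assume that there are at least two. Tangle-freeness is used only in the following lemma.

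**Lemma 1.** *Any two inside points $D$ and $E$ of $\mathcal{P}$ have a common anchor.*

*Proof.* By (a), $D$ is surrounded by a triangle formed by $E$ and a hull edge, and $E$ is surrounded by a triangle formed by $D$ and a hull edge. The two edges are different by (b). They share an endpoint, since otherwise the vertex sets of the two triangles would put $\mathcal{P}$ in tangled position. So there are distinct outside points $A,B,C$ such that

$$ABE \text{ surrounds } D\qquad\text{and}\qquad ACD\text{ surrounds }E.$$

Let $\mathcal{Q}=\mathcal{P}\setminus\{A,C,D\}$, so that $B,E\in\mathcal{Q}$. Since $E\in\operatorname{conv}\{A,C,D\}$ and $\mathcal{P}$ is tangle-free, we have $D\notin\operatorname{conv}(\mathcal{Q})$. Hence there is an affine function $f$ with $f(D)=0$ and $f>0$ on $\mathcal{Q}$. The value of $f$ at a surrounded point is an average, with positive weights, of its values at the vertices of the triangle. Therefore:

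- In the triangle $ABE$, the relations $f(B)>0$, $f(E)>0$ and $f(D)=0$ force $f(A)<0$.
- In the triangle $ACD$, the relations $f(A)<0$, $f(D)=0$ and $f(E)>0$ force $f(C)>0$.

Thus $f>0$ on all of $\mathcal{P}\setminus\{A,D\}$, and no three points of this set can surround $D$. In other words, $A$ is an anchor of $D$. Exchanging $D$ with $E$ and $B$ with $C$ shows that $A$ is also an anchor of $E$. □

If some point $A$ is an anchor of every inside point, then no triangle avoiding the vertex $A$ surrounds a point of $\mathcal{P}$. By (a), applied to $\mathcal{P}\setminus\{A\}$, that set has no inside point, and we are done. Suppose then that there is no such $A$. We show that $|\mathcal{P}|=6$.

Each inside point $D$ now has exactly two anchors. It has at most two, because (a), with $X$ another inside point, gives a surrounding triangle with only two outside vertices. By Lemma 1 it has at least one, and a sole anchor would be shared by all inside points.

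If $A$ and $B$ are the anchors of $D$, then

$$ABX\text{ surrounds }D\quad\text{for every }X\in\mathcal{P}\setminus\{A,B,D\}.\tag{1}$$

Indeed, by (a) some triangle with vertex $X$ surrounds $D$, and its other two vertices must be the anchors. It follows that different inside points have different pairs of anchors. Otherwise, by (1) and (b), each of the two would be closer than the other to the line through their anchors.

The anchor pairs are thus the edges of a simple graph, with one edge for each inside point. Any two edges meet by Lemma 1, and no vertex belongs to all of them. Such a graph has exactly three edges, of the form $AB$, $BC$, $CA$. To see this, take an edge $AB$. An edge missing $A$ has the form $BC$, an edge missing $B$ must then be $CA$, and no further edge can meet all three.

So there are exactly three inside points, and together with $A,B,C$ they make six points. Suppose that $X$ is a seventh point of $\mathcal{P}$. By (1), both $ABC$ and $ABX$ surround the inside point with anchors $A$ and $B$. By (b), $X$ lies strictly on the same side of the line $AB$ as $C$. In the same way, $X$ is on the same side of $BC$ as $A$, and on the same side of $CA$ as $B$. Hence $ABC$ surrounds $X$, which makes $X$ a fourth inside point. This is impossible, so $|\mathcal{P}|=6$, the case excluded in the theorem. □
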